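# Convex Synthesis of Boundary Controllers for Coupled Parabolic PDEs with Coefficients Analytic in Space and Measurable in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coupled linear parabolic Partial Differential Equations (PDEs) on an interval, with every component actuated and measured at one end. The diffusion, advection and reaction matrices are analytic in space, with known bounds of any size, and the diffusion is uniformly positive definite. In time they need only be measurable. For every decay rate, we show that one scalar polynomial semi-separable kernel satisfies the controller and observer inequalities for this entire class. It yields a fixed state feedback which uses only the bounds, and an output feedback whose observer also uses the current coefficients. For every polytope of polynomial coefficients in the class, the gains can be obtained from a weighted Sum-of-Squares (SOS) program which is feasible at all sufficiently high degrees. This extends the output-feedback theorem of Gahlawat and Peet, which treats one scalar time-invariant equation and assumes feasibility. Finally, we show that for coupled systems of unrestricted size, spatial analyticity cannot be replaced by any finite order of smoothness.

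## I. Introduction

Parabolic PDEs describe heat conduction, chemical reactors and transport in plasmas. In each of these settings the coefficients follow the operating conditions: a flow is switched, a catalyst degrades, or a resistivity changes with temperature. The range of such changes is often known in advance, while their timing and speed are not.

We study systems with state $w(x,t)\in\mathbb R^m$ of the form
$$w_t=a(x,t)w_{xx}+b(x,t)w_x+c(x,t)w,\qquad x\in[0,1],\ t\ge0, \tag{1}$$
with output $v(t)=w(1,t)$ and an input $u(t)\in\mathbb R^m$ which enters through
$$w(0,t)=0,\qquad w_x(1,t)=u(t). \tag{2}$$
The matrices $a,b,c$ are analytic in $x$ with uniform bounds, and $a+a^T$ is uniformly positive definite. They may jump in $t$ as often as desired. We seek gains which give a prescribed decay rate for all such variations.

One route to boundary control is reduction to finitely many modes. For time-invariant scalar equations, it gives Linear Matrix Inequalities (LMIs) which become feasible when enough modes are retained [2], [3]. A recent Galerkin design covers abstract time-invariant parabolic systems with unbounded inputs and outputs [4]. Explicit feedback laws also exist for time-varying equations, but they use sufficiently many actuators inside the domain [5].

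Riccati equations offer a second route, and they apply to time-varying lower-order terms [6]. However, the Riccati equation is solved backward in time. The present gain therefore depends on future values of the coefficients.

A third route is backstepping. When the coefficients depend on time, the kernel equation contains a time derivative. It has been solved for analytic or Gevrey time dependence, for both scalar and coupled equations [7]–[9]. For merely smooth time dependence it may have no solution [10]. Time-invariant kernels are available under structural restrictions on the coefficients [11].

The closest earlier work is that of Gahlawat and Peet [1], who parameterize Lyapunov functions by polynomial semi-separable kernels. Their main result [1, Theorem 6] concerns $m=1$ and time-invariant polynomial coefficients. It states that if certain LMIs are feasible, then an observer-based controller is exponentially stabilizing. This approach has since been developed into the Partial Integral Equation framework for coupled systems [12], [13].

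The goal of this paper is to obtain the conclusion of that theorem for the whole class (1)–(2), with no feasibility hypothesis. Section V treats positivity of operators, and Sections VI and VII give the synthesis inequalities. The central step is Section VIII, where we construct one kernel which satisfies these inequalities for all admissible coefficients at once. The main result is Theorem 5 in Section IX. Section X examines the hypotheses, and Section XI relates the result to earlier work.

To our knowledge, no earlier boundary design allows time variation of arbitrary size and speed in all three space-dependent coefficients, even for $m=1$. Our existence proof uses compactness, and we do not bound the polynomial degree or the size of the gains.

## II. Notation

The Euclidean norm and the induced matrix norm are both written $|\cdot|$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L_2=L_2((0,1);\mathbb R^m)$, and we set $\mathcal V=\{w\in H^1: w(0)=0\}$. On $\mathcal V$ we have $|w(1)|\le\|w_x\|$. The symbol $D_1$ denotes differentiation in the first argument. As in [1],
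$$(\mathcal X_{\{M,K_1,K_2\}}w)(x)=M(x)w(x)+\int_0^xK_1(x,\xi)w(\xi)\,d\xi+\int_x^1K_2(x,\xi)w(\xi)\,d\xi .$$
An operator defined on scalar functions acts on vector functions componentwise. Its norm then does not depend on $m$.

## III. Problem Statement

Fix $\alpha,\rho,B>0$ and let $\mathcal O_\rho=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho\}$. We denote by $\mathcal F_m=\mathcal F_m(\alpha,\rho,B)$ the set of triples $\theta=(a,b,c)$ of $m\times m$ matrix functions such that:

- $a,b,c$ are holomorphic on $\mathcal O_\rho$, real on the real axis, and bounded in norm by $B$;
- $a(x)+a(x)^T\ge2\alpha I$ for $x\in[0,1]$.

Every polytope of polynomial triples whose vertices satisfy $a+a^T>0$ on $[0,1]$ lies in such a class. A *path* in $\Theta\subset\mathcal F_m$ is a map $t\mapsto\theta(t)\in\Theta$ whose value at each fixed $x$ is measurable in $t$.

Write $\mathcal A_\theta=a\partial_x^2+b\partial_x+c$. The formal adjoint of this operator is $\mathcal A_{\theta^\dagger}$, where
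$$\theta^\dagger=(a^T,\ 2a_x^T-b^T,\ a_{xx}^T-b_x^T+c^T).$$

Given $\mu>0$, we address two problems. In both, the closed loop must decay at rate $\mu$ uniformly over all paths.

1. *State feedback:* Find a scalar function $R$ for the control law
$$u(t)=\int_0^1R(x)w(x,t)\,dx. \tag{3}$$
2. *Output feedback:* Find, in addition, scalar functions $L_0,L_1$ for the controller
$$\begin{aligned}&\hat w_t=\mathcal A_{\theta(t)}\hat w+L(x,t)\big(\hat w(1,t)-v(t)\big),\\ &\hat w(0,t)=0,\qquad \hat w_x(1,t)=u(t)=\int_0^1R(x)\hat w(x,t)\,dx,\end{aligned} \tag{4}$$
where
$$L(x,t)=L_1(x)\,a(1,t)+L_0(x)\big(a_x(1,t)-b(1,t)\big). \tag{5}$$

The law (3) does not use $\theta(t)$, and its $i$th input depends only on the $i$th component of the state. The observer (4) uses the present value of $\theta(t)$, but neither its time derivatives nor its future.

### A. Existence and Uniqueness

For $w,\varphi\in\mathcal V$, define
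$$\mathfrak a_\theta(w,\varphi)=\int_0^1\big(\varphi_x^Taw_x+\varphi^T(a_x-b)w_x-\varphi^Tcw\big)\,dx. \tag{6}$$
Cauchy's estimate gives $|a_x|\le B/\rho$ on $[0,1]$. Young's inequality then yields
$$\mathfrak a_\theta(w,w)\ge\frac\alpha2\|w_x\|^2-\omega\|w\|^2,\qquad \omega=B+\frac{B^2(1+1/\rho)^2}{2\alpha}. \tag{7}$$
If also $w\in H^2$, integration by parts gives
$$-\mathfrak a_\theta(w,\varphi)=\langle\mathcal A_\theta w,\varphi\rangle-\varphi(1)^Ta(1)w_x(1). \tag{8}$$
If instead $\varphi\in H^2$, it gives
$$-\mathfrak a_\theta(w,\varphi)=\langle w,\mathcal A_{\theta^\dagger}\varphi\rangle-\big[\varphi_x(1)^Ta(1)+\varphi(1)^T(a_x(1)-b(1))\big]w(1). \tag{9}$$

A solution of (1)–(2) is a function $w\in L_{2,\mathrm{loc}}([0,\infty);\mathcal V)\cap H^1_{\mathrm{loc}}([0,\infty);\mathcal V')$ such that, for almost every $t$,
$$\langle\dot w,\varphi\rangle=-\mathfrak a_{\theta(t)}(w,\varphi)+\varphi(1)^Ta(1,t)u(t)\qquad\text{for all }\varphi\in\mathcal V. \tag{10}$$
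The observer is interpreted in the same way.

By Lions' theorem [14, Theorem 10.9], a bilinear form which is measurable in $t$, uniformly bounded, and satisfies an inequality of type (7) defines a unique solution for each initial state in $L_2$. This solution is continuous in $L_2$. Each feedback term in (3)–(5) contributes a form bounded by the product of one $\mathcal V$ norm and one $L_2$ norm, and so preserves these hypotheses. Both closed loops are therefore well posed.

If $\mathcal P$ is bounded and self-adjoint on $L_2$, and is also bounded on $\mathcal V$, then smoothing in time shows that $\langle w,\mathcal Pw\rangle$ is locally absolutely continuous with
$$\tfrac{d}{dt}\langle w,\mathcal Pw\rangle=2\langle\dot w,\mathcal Pw\rangle. \tag{11}$$

## IV. A Framework for Control of Time-Varying Systems

Consider first the system $\dot x=A(t)x+B_0u$, where $A(t)$ ranges over a polytope with vertices $A_i$. Suppose that $P>0$ and $Y$ satisfy
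$$A_iP+PA_i^T+B_0Y+Y^TB_0^T+2\mu P\le0\qquad\text{for all }i.$$
Then $u=YP^{-1}x$ gives decay at rate $\mu$, however quickly $A(t)$ varies. The difficulty is that the same $P$ must serve every vertex. For independent uncertain entries of arbitrary size, this requires a special pattern in the matrices [15].

For the PDE, we replace $P$ by $\epsilon I+\mathcal K$, where $\mathcal K$ is an integral operator. The gains will cancel the boundary terms at $x=1$. What remains is an inequality between bounded operators which is affine in $\theta$, and our task is to solve it for all $\theta\in\mathcal F_m$ simultaneously. Throughout, we set
$$\epsilon=\frac1{2(\omega+\mu)}. \tag{12}$$

## V. Semi-Separable Kernels and Sum-of-Squares Certificates

Let $\mathbb K$ be the set of operators $\mathcal K=\mathcal X_{\{0,K_1,K_2\}}$ defined by real scalar polynomials with
$$K_2(x,\xi)=K_1(\xi,x),\qquad K_2(0,\xi)=0.$$
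Each $\mathcal K\in\mathbb K$ is self-adjoint and maps $L_2$ boundedly into $H^2\cap\mathcal V$. Differentiating twice gives $\mathcal A_\theta\mathcal K=\mathcal X_{\{N_0,N_1,N_2\}}$, where
$$N_0(x)=a(x)(D_1K_1-D_1K_2)(x,x),\qquad N_i=a(x)D_1^2K_i+b(x)D_1K_i+c(x)K_i\quad(i=1,2).$$
We define the bounded self-adjoint operator
$$\Omega(\theta,\mathcal K)=\tfrac12\big(\mathcal A_\theta\mathcal K+(\mathcal A_\theta\mathcal K)^*\big)+\mu\mathcal K.$$
It is linear in $\mathcal K$ and affine in $\theta$.

To enforce positivity, let $Z_d$ be the vector of monomials of degree at most $d$ in the indicated variables, and set
$$(\mathcal Z_dw)(x)=\begin{bmatrix}Z_d(x)\otimes w(x)\\ \int_0^xZ_d(x,\xi)\otimes w(\xi)\,d\xi\\ \int_x^1Z_d(x,\xi)\otimes w(\xi)\,d\xi\end{bmatrix}.$$
With $g(x)=x(1-x)$, define
$$\Xi_d=\{\mathcal Z_d^*(P_0+gP_1)\mathcal Z_d:\ P_0,P_1\text{ positive semidefinite matrices}\}.$$
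This is the cone of [1], enlarged by the weight $g$ as in [12]. Its elements are nonnegative operators, the cones increase with $d$, and membership is an LMI constraint. The following theorem shows that strict operator inequalities can always be certified.

**Theorem 1.** *Let $\mathcal T=\mathcal X_{\{M,K_1,K_2\}}$ be self-adjoint, with $m\times m$ polynomial parameters. If $\mathcal T\ge\eta I$ for some $\eta>0$, then $\mathcal T\in\Xi_d$ for all sufficiently large $d$.*

*Proof.* The operators with $m\times m$ polynomial parameters form a real $*$-algebra $\mathbb A$. It is generated by the constant matrices, multiplication by $x$, and $(Jw)(x)=\int_0^xw$. Let $\mathcal C$ be the set of finite sums of terms $Y^*Y$ and $Y^*gY$ with $Y\in\mathbb A$. Each such $Y$ is a constant matrix times some $\mathcal Z_d$, so it suffices to prove that $\mathcal T\in\mathcal C$.

We use the Archimedean Positivstellensatz for real $*$-algebras [16], [17]. It applies to a convex cone $\mathcal C$ of self-adjoint elements which contains $I$, is closed under $X\mapsto Y^*XY$, and contains an element $\lambda I-G^*G$ for each generator $G$. It states the following. If $\mathcal T_0=\mathcal T_0^*$ is nonnegative in every unital $*$-representation by bounded Hilbert space operators in which $\mathcal C$ is nonnegative, then $\mathcal T_0+\eta I\in\mathcal C$ for all $\eta>0$.

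The condition on generators is clear for constant matrices. Since $J^*J=(1-x)J+J^*(1-x)$, it follows for the other two generators from
$$1-x^2=(1-x)^2+2g,\qquad 4I-J^*J=\big(J-2(1-x)\big)^*\big(J-2(1-x)\big)+4x^2+8g.$$

Now let $\mathcal T_0=\mathcal T-\eta I\ge0$, and let $\pi$ be such a representation on a space $\mathcal H$. The operators with $M=0$ and $K_1=K_2$ form a $*$-ideal $\mathcal I$. Hence the closed span $\mathcal H_0$ of $\pi(\mathcal I)\mathcal H$ reduces $\pi$.

Let $\Pi_n\in\mathcal I$ be the orthogonal projection onto polynomials of degree at most $n$. Each $F\in\mathcal I$ equals $\Pi_nF$ for large $n$, so the vectors $\pi(\Pi_n)h$ are dense in $\mathcal H_0$. The operator $\Pi_n\mathcal T_0\Pi_n\ge0$ has a self-adjoint square root in $\mathcal I$. Therefore $\pi(\mathcal T_0)\ge0$ on $\mathcal H_0$.

On $\mathcal H_0^\perp$ the ideal acts as zero. Since $J+J^*\in\mathcal I$, the restriction $j$ of $\pi(J)$ to this space is skew-adjoint, and so $\|j^n\|=\|j\|^n$. The identity $xJ-Jx=J^2$ gives $\pi(x)j^n-j^n\pi(x)=nj^{n+1}$. Thus $n\|j\|^{n+1}\le2\|\pi(x)\|\|j\|^n$ for all $n$, which forces $j=0$. It follows that $\pi(\mathcal T_0)=\pi(M-\eta I)$ on $\mathcal H_0^\perp$.

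Testing $\mathcal T_0\ge0$ on functions which concentrate at a point shows that $M\ge\eta I$ on $[0,1]$. The action of the constant matrices identifies $\mathcal H_0^\perp$ with a space $\mathbb R^m\otimes\mathcal H'$ on which $\pi(x)=I\otimes x'$. The self-adjoint operator $x'$ has spectrum in $[0,1]$, because $\pi(g)\ge0$. The spectral theorem now gives $\pi(M-\eta I)\ge0$ on this space. ∎

## VI. State-Feedback Controller Synthesis

As in [1], we work with the transformed state $y=\mathcal P_c^{-1}w$. Both boundary terms in the derivative of the Lyapunov function carry the factor $a(1,t)$, so they can be cancelled without knowing it.

**Theorem 2.** *Let $\Theta\subset\mathcal F_m$. Suppose that $\mathcal K=\mathcal X_{\{0,K_1,K_2\}}\in\mathbb K$ satisfies*
$$\tfrac\epsilon2I+\mathcal K\ge0,\qquad\Omega(\theta,\mathcal K)\le-I\quad\text{for all }\theta\in\Theta. \tag{13}$$
*Define*
$$\mathcal P_c=\epsilon I+\mathcal K,\qquad R=\mathcal P_c^{-1}\big[(D_1K_1)(1,\cdot)\big],\qquad V_c(w)=\langle w,\mathcal P_c^{-1}w\rangle. \tag{14}$$
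*Then $R\in C^\infty[0,1]$. For every path in $\Theta$ and every locally square integrable $u$, solutions of (1)–(2) satisfy*
$$\dot V_c+2\mu V_c\le\frac{B^2}{\epsilon\alpha}\Big|u-\int_0^1Rw\,dx\Big|^2. \tag{15}$$

*Proof.* Since $\mathcal P_c\ge\frac\epsilon2I$, it has a bounded inverse on $L_2$. If $y=\mathcal P_c^{-1}w$, then $\epsilon y=w-\mathcal Ky$. This identity shows that $\mathcal P_c^{-1}$ is bounded on $\mathcal V$. By iteration, it also shows that $\mathcal P_c^{-1}$ preserves $C^\infty[0,1]$.

By self-adjointness,
$$(\mathcal Ky)_x(1)=\int_0^1(D_1K_1)(1,\xi)y(\xi)\,d\xi=\int_0^1Rw\,dx.$$
Substitute $w=\epsilon y+\mathcal Ky$ in (10)–(11), and apply (8) to $\mathcal Ky$. This gives
$$\tfrac12\dot V_c+\mu V_c=-\epsilon\mathfrak a_\theta(y,y)+\epsilon\mu\|y\|^2+\langle\Omega(\theta,\mathcal K)y,y\rangle+y(1)^Ta(1,t)\Big(u-\int_0^1Rw\,dx\Big).$$
By (7), (12) and (13), the first three terms on the right sum to at most $-\frac{\epsilon\alpha}2\|y_x\|^2-\frac12\|y\|^2$. The last term is at most $B\|y_x\|\,|u-\int_0^1Rw\,dx|$. Young's inequality gives (15). ∎

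The inverse in (14) acts on scalar functions and can be evaluated by [1, Theorem 3].

## VII. Observer Synthesis

The estimation error $e=\hat w-w$ is the weak solution of
$$e_t=\mathcal A_{\theta(t)}e+L(x,t)e(1,t),\qquad e(0,t)=e_x(1,t)=0. \tag{16}$$
The observer condition is the controller condition applied to the formal adjoint.

**Theorem 3.** *Let $\Theta\subset\mathcal F_m$. Suppose that $\mathcal S=\mathcal X_{\{0,S_1,S_2\}}\in\mathbb K$ satisfies*
$$\tfrac\epsilon2I+\mathcal S\ge0,\qquad\Omega(\theta^\dagger,\mathcal S)\le-I\quad\text{for all }\theta\in\Theta. \tag{17}$$
*Define $\mathcal P_o=\epsilon I+\mathcal S$, $V_o(e)=\langle e,\mathcal P_oe\rangle$ and*
$$L_0=\mathcal P_o^{-1}\big[S_1(1,\cdot)\big],\qquad L_1=\mathcal P_o^{-1}\big[(D_1S_1)(1,\cdot)\big]. \tag{18}$$
*Then $L_0,L_1\in C^\infty[0,1]$. For every path in $\Theta$, solutions of (16) with the gain (5) satisfy*
$$\dot V_o+2\mu V_o\le-\|e\|^2. \tag{19}$$

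*Proof.* Smoothness follows as in Theorem 2. By (11),
$$\tfrac12\dot V_o=-\epsilon\mathfrak a_\theta(e,e)-\mathfrak a_\theta(e,\mathcal Se)+\langle Le(1),\mathcal P_oe\rangle.$$
By (5) and (18), the last term equals
$$\big[(\mathcal Se)_x(1)^Ta(1,t)+(\mathcal Se)(1)^T(a_x(1,t)-b(1,t))\big]e(1).$$
This cancels the boundary term in (9) with $\varphi=\mathcal Se$. Hence
$$\tfrac12\dot V_o+\mu V_o=-\epsilon\mathfrak a_\theta(e,e)+\epsilon\mu\|e\|^2+\langle\Omega(\theta^\dagger,\mathcal S)e,e\rangle\le-\tfrac12\|e\|^2,$$
where we have used (7), (12) and (17). ∎

## VIII. Existence of a Common Kernel

In this section we solve (13) and (17) on the whole class. The construction takes place on the slightly longer interval $(0,\ell)$, where
$$\ell=1+\min\Big\{\frac\rho4,\frac{\alpha\rho}{4B}\Big\}.$$
Since $|a_x|\le2B/\rho$ on $\mathcal O_{\rho/2}$, every member of $\mathcal F_m$ satisfies $a+a^T\ge\alpha I$ on $[0,\ell]$. Here and in the Appendix, inner products and norms of functions on $(0,\ell)$ are taken over that interval. Let $\mathcal D=H^2(0,\ell)\cap H_0^1(0,\ell)$, and let $\mathcal Ly=-y_{xx}$ on $\mathcal D$.

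The next lemma supplies a weak norm which decays as fast as we like, up to a term involving only the added interval $(1,\ell)$. It is proved in the Appendix.

**Lemma 1.** *There is an injective self-adjoint operator $\mathcal Q$ on $L_2((0,\ell);\mathbb R)$, with $0\le\mathcal Q\le I$, which has the following property. For each $\nu>0$ there is a constant $C_\nu>0$ such that*
$$\langle\mathcal A_\theta y,\mathcal Qy\rangle\le-\nu\langle y,\mathcal Qy\rangle+C_\nu\int_1^\ell|\mathcal Qy|^2dx$$
*for all $m$, all $\theta\in\mathcal F_m(\alpha,\rho,B)$ and all $y\in\mathcal D^m$.*

We obtain the kernel by inverting $\mathcal Q+\delta\mathcal L$ for small $\delta$. For data supported in $[0,1]$, the integral over $(1,\ell)$ carries a factor $\delta^2$. It is then absorbed by the dissipation from $\delta\mathcal L$, which carries a factor $\delta$.

**Theorem 4.** *For any $\alpha,\rho,B,\mu,\eta>0$, there exist $\tau>0$ and a symmetric polynomial $p$ such that the operator $\mathcal K\in\mathbb K$ with kernel*
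$$\tau\min(x,\xi)+x\xi\,p(x,\xi) \tag{20}$$
*satisfies $\mathcal K\ge-\eta I$ and*
$$\Omega(\theta,\mathcal K)\le-2I,\qquad\Omega(\theta^\dagger,\mathcal K)\le-2I$$
*for all $m$ and all $\theta\in\mathcal F_m(\alpha,\rho,B)$.*

*Proof.* By Cauchy's estimates, $\theta$ and $\theta^\dagger$ both lie in $\mathcal F_m(\alpha,\rho/2,B')$ for some $B'$ depending only on $\rho$ and $B$. After passing to this larger class, it suffices to treat $\Omega(\theta,\mathcal K)$. All constants below are independent of $m$ and $\theta$.

*Step 1: Two inequalities.* Lemma 1 with $\nu=\mu+2$ gives, for $y\in\mathcal D^m$,
$$\langle(\mathcal A_\theta+\mu)y,\mathcal Qy\rangle\le-2\langle y,\mathcal Qy\rangle+C_1\int_1^\ell|\mathcal Qy|^2dx. \tag{21}$$
Next, the bound $a+a^T\ge\alpha I$ and Young's inequality give
$$\langle(\mathcal A_\theta+\mu)y,\mathcal Ly\rangle\le-\tfrac{3\alpha}8\|\mathcal Ly\|^2+C\|y\|_{H^1}^2.$$
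The space $\mathcal D$, with norm $\|\mathcal Ly\|$, embeds compactly in $H^1$. Since $\mathcal Q$ is nonnegative and injective, $\langle y,\mathcal Qy\rangle^{1/2}$ is a continuous norm on $H^1$. Ehrling's lemma therefore gives a constant $C_2>0$ with
$$C\|y\|_{H^1}^2\le\tfrac\alpha8\|\mathcal Ly\|^2+C_2\langle y,\mathcal Qy\rangle.$$
We apply this to scalar functions and sum over components, so $C_2$ does not depend on $m$. Consequently,
$$\langle(\mathcal A_\theta+\mu)y,\mathcal Ly\rangle\le-\tfrac\alpha4\|\mathcal Ly\|^2+C_2\langle y,\mathcal Qy\rangle. \tag{22}$$

*Step 2: A common operator.* Choose $\delta>0$ with $\delta C_2\le1$ and $\delta(C_1+1)\le\alpha/4$, and set
$$\mathcal G=(\mathcal Q+\delta\mathcal L)^{-1}.$$
This operator is self-adjoint and nonnegative, and it maps $L_2(0,\ell)$ boundedly into $\mathcal D$. Let $\iota$ denote extension by zero from $(0,1)$ to $(0,\ell)$, so that $\iota^*$ is restriction.

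Given $f\in L_2$, put $y=\mathcal G\iota f$. Then $\iota f=\mathcal Qy+\delta\mathcal Ly$. In particular, $\mathcal Qy=-\delta\mathcal Ly$ on $(1,\ell)$, and so
$$\int_1^\ell|\mathcal Qy|^2dx\le\delta^2\|\mathcal Ly\|^2.$$
Add $\delta$ times (22) to (21). Using the choice of $\delta$ and then $\mathcal Q^2\le\mathcal Q$, we obtain
$$\begin{aligned}\langle(\mathcal A_\theta+\mu)y,\iota f\rangle&\le-\langle y,\mathcal Qy\rangle-\delta^2\|\mathcal Ly\|^2\\&\le-\|\mathcal Qy\|^2-\|\delta\mathcal Ly\|^2\le-\tfrac12\|f\|^2.\end{aligned}$$
Since $\mathcal A_\theta$ commutes with restriction, the operator $\mathcal K_\infty=6\,\iota^*\mathcal G\iota$ satisfies
$$\mathcal K_\infty\ge0,\qquad\langle(\mathcal A_\theta+\mu)\mathcal K_\infty f,f\rangle\le-3\|f\|^2. \tag{23}$$

*Step 3: Polynomial approximation.* The operator $\mathcal G_0=(\delta\mathcal L)^{-1}$ is compact and has kernel $\delta^{-1}(\min(x,\xi)-x\xi/\ell)$. Applying the resolvent identity twice gives
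$$\mathcal G=\mathcal G_0-\mathcal G_0\mathcal W\mathcal G_0,\qquad\mathcal W=\mathcal Q-\mathcal Q\mathcal G\mathcal Q.$$
Let $\Pi_n$ now be the orthogonal projection of $L_2(0,\ell)$ onto polynomials of degree at most $n$. Define
$$\mathcal K_n=6\,\iota^*\big(\mathcal G_0-\mathcal G_0\Pi_n\mathcal W\Pi_n\mathcal G_0\big)\iota.$$
The operator $\mathcal G_0$ maps polynomials to polynomials which vanish at $0$, and $\mathcal W$ is self-adjoint. Hence $\mathcal K_n$ has a kernel of the form (20).

We have $\Pi_n\mathcal W\Pi_n\to\mathcal W$ strongly. Because $\mathcal G_0$ is compact, $(\mathcal W-\Pi_n\mathcal W\Pi_n)\mathcal G_0\to0$ in operator norm. It follows that $\mathcal K_n\to\mathcal K_\infty$ in the norm of operators from $L_2$ to $H^2$. The operators $\mathcal A_\theta+\mu$ are bounded from $H^2$ to $L_2$, uniformly in $m$ and $\theta$. Thus (23) implies the asserted inequalities for $\mathcal K=\mathcal K_n$ with $n$ large. ∎

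## IX. An Always Feasible LMI Condition for Output-Feedback Stabilization

We now combine the preceding results.

**Theorem 5.** *Let $\alpha,\rho,B,\mu>0$.*

*(a) There exist scalar functions $R,L_0,L_1\in C^\infty[0,1]$ and a constant $\gamma$, depending only on these four numbers, such that the following holds for every $m$, every path in $\mathcal F_m(\alpha,\rho,B)$ and all initial states in $L_2$. Under the state feedback (3), the solution of (1)–(2) satisfies*
$$\|w(t)\|\le\gamma e^{-\mu t}\|w(0)\|. \tag{24}$$
*Under the output feedback (4)–(5), it satisfies*
$$\|w(t)\|+\|\hat w(t)\|\le\gamma e^{-\mu t}\big(\|w(0)\|+\|\hat w(0)\|\big). \tag{25}$$

*(b) Let $\Theta$ be the convex hull of polynomial triples $\theta_1,\dots,\theta_q\in\mathcal F_m(\alpha,\rho,B)$. Consider the following LMI constraints on $\mathcal K,\mathcal S\in\mathbb K$ with kernels of degree at most $d$:*
$$\begin{aligned}&\tfrac\epsilon2I+\mathcal K\in\Xi_d,&&-I-\Omega(\theta_i,\mathcal K)\in\Xi_d,\\&\tfrac\epsilon2I+\mathcal S\in\Xi_d,&&-I-\Omega(\theta_i^\dagger,\mathcal S)\in\Xi_d,\qquad i=1,\dots,q.\end{aligned} \tag{26}$$
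*These constraints are feasible for all sufficiently large $d$. For any solution, the gains (14) and (18) give (24) and (25), with one constant $\gamma$ for all paths in $\Theta$.*

*Proof.* Suppose first that (13) and (17) hold on some set $\Theta$. Under (3), the right side of (15) vanishes. Hence $\dot V_c\le-2\mu V_c$, which gives (24).

Under (4), we have $u-\int_0^1Rw\,dx=\int_0^1Re\,dx$, and the norm of this vector is at most $\|R\|\|e\|$. Set
$$V=V_c(w)+rV_o(e),\qquad r=1+\frac{B^2\|R\|^2}{\epsilon\alpha}.$$
Adding (15) to $r$ times (19) gives $\dot V\le-2\mu V$. Moreover,
$$\frac{\|w\|^2}{\|\mathcal P_c\|}+\frac{r\epsilon}2\|e\|^2\le V\le\frac2\epsilon\|w\|^2+r\|\mathcal P_o\|\|e\|^2.$$
Since $\hat w=w+e$, this proves (25). The constant $\gamma$ depends only on $\epsilon$, $r$, $\|\mathcal P_c\|$ and $\|\mathcal P_o\|$.

For (a), take $\mathcal K=\mathcal S$ from Theorem 4 with $\eta=\epsilon/4$. Then (13) and (17) hold on $\mathcal F_m$ for every $m$. The kernel is scalar, so neither the gains nor $\gamma$ depend on $m$.

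For (b), the same choice makes each of the finitely many operators in (26) coercive. These operators have polynomial parameters, so Theorem 1 gives feasibility for all large $d$. Conversely, any solution of (26) satisfies (13) and (17) at the vertices. Since $\Omega$ is affine in $\theta$ and $\theta\mapsto\theta^\dagger$ is linear, these inequalities hold throughout $\Theta$. ∎

The proof makes no use of how the path is generated. The estimates therefore also hold along any solution for which $\theta(t)$ depends on the state, provided it remains a path in the given set and, for (25), is available to the observer.

## X. Necessity of Spatial Regularity and of Scheduling

### A. Finite Smoothness Is Not Sufficient

Theorem 5 assumes much in $x$ and almost nothing in $t$. For coupled systems, the assumption in $x$ cannot be reduced to bounds on finitely many derivatives. The example below passes a solution from one frequency to the next, following the method of Pliś's non-uniqueness examples [18].

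**Theorem 6.** *For every $k\in\mathbb N$, there exist $m$, a constant matrix $a$ with $a+a^T\ge I$, and a time-periodic matrix $c(x,t)$ with continuous $x$-derivatives up to order $k$, such that (1)–(2) with $b=0$ has a nonzero periodic solution with $u=v=0$. Consequently, no output feedback drives all solutions of this system to zero, even if it knows $c$.*

*Proof.* Let $n=2k+7$, $s=1/(1-x)$ and $E=\exp(-(1+i)s^2)$. Then $\partial_x=s^2\partial_s$, and
$$\partial_x^2(Eh)=E\,(8is^6+\mathcal E)h,$$
where $\mathcal E$ is a differential operator in $s$ whose coefficients are polynomials of degree at most five.

Choose $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. For integers $j\ge3$, set $P_j=8ij^6-\partial_x^2$ and define $\psi_j(x)\in\mathbb C^n$ by
$$\psi_{j,l}=(2P_j)^{l-1}\partial_x^{2(n-l)}\big(\chi(s-j)E\big),\qquad l=1,\dots,n.$$
Let $a_0=I+N/2$, where $(N\psi)_l=\psi_{l+1}$ for $l<n$ and $(N\psi)_n=0$. Then $a_0+a_0^T\ge I$. The first $n-1$ components of $8ij^6\psi_j-a_0\partial_x^2\psi_j$ vanish, and the last is $2^{n-1}P_j^n(\chi(s-j)E)$.

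In what follows, each order estimate holds also for every fixed derivative in $s$, with constants independent of $j$. On $|s-j|\le1$ we have $j^6-s^6=O(j^5)$. Therefore
$$E^{-1}\psi_j=O(j^{6n-6}),\qquad E^{-1}\big(8ij^6\psi_j-a_0\partial_x^2\psi_j\big)=O(j^{5n}).$$
In addition, $E^{-1}\psi_{j,1}=(8is^6)^{n-1}\chi(s-j)+O(j^{6n-7})$. Hence there is $j_0\ge3$ such that $|E^{-1}\psi_{j,1}|\ge j^{6n-6}$ whenever $j\ge j_0$ and $|s-j|\le\frac12$.

Let $w_0(x)$ be smooth, equal to $x$ near $x=0$, positive for $1<s\le j_0$, and zero for $s\ge j_0+1$. Set $a=\operatorname{diag}(1,a_0,a_0)$ and
$$w=\Big(w_0,\ \sum_{j\ge j_0,\ j\text{ even}}e^{8ij^6t}\psi_j,\ \sum_{j\ge j_0,\ j\text{ odd}}e^{8ij^6t}\psi_j\Big).$$
The terms within each sum have disjoint supports. Thus $w$ is smooth, periodic in $t$, and nonzero for $0<x<1$. It vanishes at $x=0$, and it vanishes to infinite order at $x=1$.

The residual $f=w_t-aw_{xx}$ is zero near $x=0$. Define $c=f\bar w^T/|w|^2$, so that $w_t=aw_{xx}+cw$. For large $s$ the factor $E$ cancels from this quotient. The estimates above then show that $c$ and each of its $s$-derivatives are $O(s^{6-n})$, uniformly in $t$. For $l\le k$ it follows that
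$$|\partial_x^lc|\le Cs^{6-n+2l}\le C/s,$$
so these derivatives extend continuously to $x=1$. Identifying $\mathbb C^{2n+1}$ with $\mathbb R^{4n+2}$ gives a real system.

Finally, adding $w$ to any closed-loop trajectory leaves its input and output unchanged, and so produces another closed-loop trajectory. The two cannot both tend to zero. ∎

### B. A Fixed Linear Output Feedback Is Not Sufficient

The state feedback (3) is independent of the coefficients. No finite-dimensional linear time-invariant output feedback can match this, even for the family $w_t=w_{xx}+\sigma^2w$ with constant $\sigma\in[\pi,2\pi]$.

Indeed, consider $\dot\zeta=A_c\zeta+B_cv$ and $u=C_c\zeta+D_cv$. Choose $(\zeta_0,v_0)\ne0$ with $A_c\zeta_0+B_cv_0=0$, and put $u_0=C_c\zeta_0+D_cv_0$. The function $v_0\sigma\cos\sigma-u_0\sin\sigma$ takes the values $-\pi v_0$ and $2\pi v_0$ at the ends of $[\pi,2\pi]$, so it vanishes at some $\sigma$. For this value, $(v_0,u_0)=h(\sin\sigma,\sigma\cos\sigma)$ for a real $h$. Then $(h\sin\sigma x,\zeta_0)$ is a nonzero equilibrium of the closed loop.

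## XI. Comparison With Existing Results

### A. The Conditions of Gahlawat and Peet

For $m=1$, the operators $2\Omega(\theta,\mathcal K)-2\mu\mathcal K$ and $2\Omega(\theta^\dagger,\mathcal K)-2\mu\mathcal K$ are the kernel-dependent parts of the maps $\Omega_c$ and $\Omega_s$ in [1]. Theorems 2 and 3 adapt the synthesis arguments of that paper to weak solutions of coupled, time-varying systems.

For constant $\theta$ and $m=1$, the controller (4) has the form used in [1], with both point gains equal to zero. Theorem 5(a) thus contains the conclusion of [1, Theorem 6] for every plant considered there and every rate. The feasibility statement in Theorem 5(b) concerns the weighted cone $\Xi_d$. We make no such claim for the unweighted cone in [1].

### B. Backstepping and Riccati Methods

Consider
$$w_t=(1+p_1(t)x)w_{xx}+p_2(t)w_x+p_3(t)\,x\,w,$$
where $0\le p_1\le\lambda$ and $|p_2|,|p_3|\le\lambda$, and the $p_i$ are unknown measurable functions. The backstepping designs [7]–[9] require regularity in time, and the Riccati design [6] requires the coefficients in advance. By Theorem 5, for any $\lambda$ and $\mu$, the constraints (26) at eight vertices and a sufficiently high degree produce one time-invariant state feedback with decay rate $\mu$.

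### C. Origins of the Construction

Several ideas behind Section VIII are established. Analytic continuation of a form along a unitary group is the dilation method of Aguilar and Combes [19]. Energy estimates in analytic norms were used for parabolic equations by Foias and Temam [20], and analyticity is a known route to observability [21]. Xiang [22] used a spectral inequality to build Lyapunov functions for rapid stabilization of the time-invariant heat equation. The operator $\mathcal G$ is a parallel sum in the sense of Anderson and Duffin [23]. The contribution of Theorem 4 is to combine these ideas into a Lyapunov operator which depends only on bounds for the coefficients.

## XII. Conclusion and Future Work

For coupled, uniformly parabolic systems with spatially analytic coefficients, we have shown that one scalar polynomial kernel gives a controller and an observer for all measurable time variations within given bounds. Any decay rate can be assigned, provided every component is actuated and measured at $x=1$ and the observer knows the current coefficients. For polytopes of polynomial coefficients, the corresponding weighted SOS conditions are feasible at high enough degree.

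We have not estimated this degree or tested the conditions numerically. Theorem 6 also leaves open whether analyticity can be weakened for scalar equations, or replaced by $C^\infty$ bounds for systems.

## Appendix

*Proof of Lemma 1.* We use the complex spaces $X=L_2(0,\ell)$ and $X_1=H_0^1(0,\ell)$, the latter with norm $\|f_x\|$. Let $\mathfrak b$ be the bilinear form (6) with the integral taken over $(0,\ell)$. All constants are independent of $m$ and $\theta$.

*Step 1: A unitary group.* For real $s$, define
$$\Phi_s(x)=\frac{\ell e^sx}{\ell+(e^s-1)x},\qquad q_s(x)=e^{-s/2}\Big(1+(e^s-1)\frac x\ell\Big),\qquad U_sf=\frac{f\circ\Phi_s}{q_s}.$$
The maps $\Phi_s$ form a flow on $[0,\ell]$ which fixes both endpoints, and $\Phi_s'=q_s^{-2}$. Hence $U_s$ is a strongly continuous unitary group on $X$ which preserves real functions. By Stone's theorem, $U_s=e^{is\Lambda}$ with $\Lambda$ self-adjoint. The identity
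$$(U_sf)_x=q_s^{-2}U_sf_x-(q_s'/q_s)U_sf$$
shows that $U_s$ is also strongly continuous on $X_1$, with norm at most $2e^{|s|}$.

*Step 2: Continuation of the form.* The substitution $x\mapsto\Phi_s(x)$ gives
$$\mathfrak b(f,h)=\mathfrak b_s(U_sf,U_sh),\qquad s\in\mathbb R, \tag{27}$$
where
$$\mathfrak b_s(f,h)=\int_0^\ell\Big(q_s^2(q_sh)_x^T\,a(\Phi_s)\,(q_sf)_x+q_sh^T\,(a_x-b)(\Phi_s)\,(q_sf)_x-h^Tc(\Phi_s)f\Big)dx.$$
Choose $s_0>0$ so that $q_s\neq0$ on $[0,\ell]$ and $\Phi_s([0,\ell])\subset\mathcal O_{\rho/2}$ for complex $|s|\le s_0$. For $|s|<s_0$, the formula defines a uniformly bounded holomorphic family of bilinear forms on $X_1^m$. The Schwarz lemma then gives
$$|\mathfrak b_s(f,h)-\mathfrak b(f,h)|\le C|s|\,\|f_x\|\|h_x\|.$$
Since $a+a^T\ge\alpha I$, we have $\operatorname{Re}\mathfrak b(F,\bar F)\ge\frac\alpha4\|F_x\|^2-\omega_1\|F\|^2$ for some $\omega_1>0$. We may therefore fix $0<\beta<\min\{s_0,\pi/4\}$ so that
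$$\operatorname{Re}\mathfrak b_{-i\beta}(F,\bar F)\ge\tfrac\alpha8\|F_x\|^2-\omega_1\|F\|^2\qquad\text{for all }F\in X_1^m. \tag{28}$$

*Step 3: The operator $\mathcal Q$.* Let $\kappa(s)=\frac1{4\beta}\operatorname{sech}\frac{\pi s}{4\beta}$, so that $\int_{\mathbb R}\kappa(s)e^{is\lambda}ds=\operatorname{sech}(2\beta\lambda)$. Define
$$\mathcal Q=\operatorname{sech}(2\beta\Lambda)=\int_{\mathbb R}\kappa(s)U_s\,ds,\qquad T=e^{-\beta\Lambda}\mathcal Q=\int_{\mathbb R}\kappa(s-i\beta)U_s\,ds.$$
Then $\mathcal Q$ is self-adjoint and injective, preserves real functions, and satisfies $0\le\mathcal Q\le I$. Since $\pi/(4\beta)>1$, both integrals also define bounded operators on $X_1$. For real $y$ we have $\overline{Ty}=e^{\beta\Lambda}\mathcal Qy$. It follows that
$$\mathcal Qy=\operatorname{sech}(\beta\Lambda)\operatorname{Re}Ty,\qquad\|Ty\|^2=\tfrac12\big(\|Ty\|^2+\|\overline{Ty}\|^2\big)=\langle y,\mathcal Qy\rangle. \tag{29}$$

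We claim that, for real $y\in X_1^m$,
$$\mathfrak b(y,\mathcal Qy)=\operatorname{Re}\mathfrak b_{-i\beta}(Ty,\overline{Ty}). \tag{30}$$
Both sides are continuous on $X_1^m$, and the Gaussian averages $\sqrt{n/\pi}\int e^{-ns^2}U_sy\,ds$ converge to $y$ in that space. We may therefore assume that $y$ is such an average.

Then, with $f=\mathcal Qy$, the map $s\mapsto U_sf=e^{is\Lambda}f$ extends to an entire function with values in $X_1^m$. The function $s\mapsto\mathfrak b_s(U_{s+2i\beta}f,U_sf)$ is holomorphic for $|s|<s_0$. By (27) it is constant for real $s$, and hence constant. Comparing $s=0$ with $s=-i\beta$ gives
$$\mathfrak b(U_{2i\beta}f,f)=\mathfrak b_{-i\beta}(Ty,\overline{Ty}).$$
Since $f$ is real and $\operatorname{Re}U_{2i\beta}f=\cosh(2\beta\Lambda)f=y$, taking real parts proves (30).

For real $y\in\mathcal D^m$, the function $\mathcal Qy$ vanishes at both endpoints. Thus $\langle\mathcal A_\theta y,\mathcal Qy\rangle=-\mathfrak b(y,\mathcal Qy)$, and (28) and (30) give
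$$\langle\mathcal A_\theta y,\mathcal Qy\rangle\le-\tfrac\alpha8\|(Ty)_x\|^2+\omega_1\|Ty\|^2. \tag{31}$$

*Step 4: Unique continuation.* We show that for every $\eta>0$ there is $C_\eta$ such that every real scalar $y\in X_1$ satisfies
$$\|Ty\|^2\le\eta\|(Ty)_x\|^2+C_\eta\int_1^\ell|\mathcal Qy|^2dx. \tag{32}$$
Suppose not. Then there are real $y_j$ with $\|Ty_j\|=1$, with $Ty_j$ bounded in $X_1$, and with $\int_1^\ell|\mathcal Qy_j|^2dx\to0$. By Rellich's theorem we may assume that $Ty_j\to F$ in $X$, where $\|F\|=1$. By (29),
$$\mathcal Qy_j\to f:=\operatorname{sech}(\beta\Lambda)\operatorname{Re}F,$$
and $f=0$ on $(1,\ell)$.

By the spectral theorem, $s\mapsto U_sf$ extends holomorphically to $|\operatorname{Im}s|<\beta$, with values in $X$. For $s\ge0$ the flow maps $(1,\ell)$ into itself, so $U_sf$ vanishes on $(1,\ell)$. By the identity theorem, this holds for all real $s$. The intervals $\Phi_s((1,\ell))$ exhaust $(0,\ell)$ as $s\to-\infty$, and hence $f=0$. Since $Ty_j=e^{-\beta\Lambda}\mathcal Qy_j$ and $e^{-\beta\Lambda}$ is closed, we conclude that $F=0$. This contradiction proves (32).

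Summing over components extends (32) to $\mathbb R^m$-valued functions with the same constant. Take $\eta=\alpha/(8(\nu+\omega_1))$, multiply (32) by $\nu+\omega_1$, and combine it with (31). This gives
$$\langle\mathcal A_\theta y,\mathcal Qy\rangle\le-\nu\|Ty\|^2+(\nu+\omega_1)C_\eta\int_1^\ell|\mathcal Qy|^2dx.$$
By (29), this is the assertion of the lemma. ∎

## References

[1] A. Gahlawat and M. M. Peet, "A convex sum-of-squares approach to analysis, state feedback and output feedback control of parabolic PDEs," *IEEE Trans. Autom. Control*, vol. 62, 2017. arXiv:1507.05888.

[2] R. Katz and E. Fridman, "Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs," *Automatica*, vol. 122, 2020.

[3] H. Lhachemi and C. Prieur, "Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement," *Automatica*, vol. 135, 2022. arXiv:2108.10664.

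[4] V. Natarajan and L. Paunonen, "Reduced-order control of parabolic systems with unbounded input and output operators," arXiv:2612.43405.

[5] K. Kunisch and S. S. Rodrigues, "Explicit exponential stabilization of nonautonomous linear parabolic-like systems by a finite number of internal actuators," *ESAIM Control Optim. Calc. Var.*, vol. 25, 2019.

[6] D. Phan and S. S. Rodrigues, "Stabilization to trajectories for parabolic equations," *Math. Control Signals Systems*, vol. 30, 2018.

[7] A. Smyshlyaev and M. Krstic, "On control design for PDEs with space-dependent diffusivity or time-dependent reactivity," *Automatica*, vol. 41, 2005.

[8] T. Meurer and A. Kugi, "Tracking control for boundary controlled parabolic PDEs with varying parameters: Combining backstepping and differential flatness," *Automatica*, vol. 45, 2009.

[9] S. Kerschbaum and J. Deutscher, "Backstepping control of coupled linear parabolic PDEs with space and time dependent coefficients," *IEEE Trans. Autom. Control*, vol. 65, 2020.

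[10] Y. Kannai, "Nonexistence for a boundary value problem arising in parabolic theory," *Israel J. Math.*, vol. 71, 1990.

[11] Q. Chen, J. Zheng and G. Zhu, "Backstepping control of a class of space-time-varying linear parabolic PDEs via time invariant kernel functions," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[12] M. M. Peet, "A partial integral equation (PIE) representation of coupled linear PDEs and scalable stability analysis using LMIs," *Automatica*, vol. 125, 2021. arXiv:1812.06794.

[13] S. Shivakumar, A. Das and M. M. Peet, "Dual representations and $H_\infty$-optimal control of partial differential equations," arXiv preprint.

[14] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2011.

[15] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Autom. Control*, vol. 35, 1990.

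[16] J. W. Helton and S. A. McCullough, "A Positivstellensatz for non-commutative polynomials," *Trans. Amer. Math. Soc.*, vol. 356, 2004.

[17] N. Ozawa, "About the Connes embedding conjecture: Algebraic approaches," *Japan. J. Math.*, vol. 8, 2013.

[18] A. Pliś, "A smooth linear elliptic differential equation without any solution in a sphere," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[19] J. Aguilar and J. M. Combes, "A class of analytic perturbations for one-body Schrödinger Hamiltonians," *Comm. Math. Phys.*, vol. 22, 1971.

[20] C. Foias and R. Temam, "Gevrey class regularity for the solutions of the Navier–Stokes equations," *J. Funct. Anal.*, vol. 87, 1989.

[21] L. Escauriaza, S. Montaner and C. Zhang, "Analyticity of solutions to parabolic evolutions and applications," *SIAM J. Math. Anal.*, vol. 49, 2017.

[22] S. Xiang, "Quantitative rapid and finite time stabilization of the heat equation," *ESAIM Control Optim. Calc. Var.*, vol. 30, 2024.

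[23] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, 1969.
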